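\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{How Far Must One Look?\\ Observation Radius and Regret in Online Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online influence maximization in an unknown sparse inhomogeneous random graph, when the learner sees only the shape of the ball of radius $r$ around the selected node. We show that the radius it needs is governed by the rank of the model. Suppose that all edge probabilities are of order $1/n$, and that the columns of their matrix, together with the constant vector, span at most $D\ge 3$ dimensions. Up to a logarithmic factor, the minimax regret over $T$ rounds is then of order $T$ for $r<D$, of order $T^{2/3}$ for $D\le r\le 2D-4$, and of order $\sqrt T$ for $r\ge 2D-2$. In particular, learning is possible exactly when $r\ge D$. The bounds do not depend on the number of nodes, need no separation between communities, and hold uniformly across the phase transition. They rest on an exact locality theorem: in the large-graph limit, relative influence is the mean of a statistic of radius $D-1$ with uniformly bounded variance.
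\end{abstract}

\section{Introduction}
Selecting an influential node of a network is a basic problem in the study of information diffusion \cite{KKT}. In its sequential version the network is unknown, and a learner has to find good nodes from what it sees after selecting them. Influence is a global quantity, whereas the available observations are usually local. This paper asks how far from the selected node the observations have to reach.

We work in the model of Olkhovskaya, Neu and Lugosi \cite{ONL}. Every round uses a fresh inhomogeneous random graph on $n$ nodes, and the unobserved reward is the size of the component of the selected node. Those authors showed that the degree of that node is sufficient feedback in Chung--Lu models, and in stochastic block models with a common edge probability between distinct communities. They noted that their argument fails for other block models, and suggested that a somewhat larger neighborhood might suffice in greater generality.

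We therefore let the learner see the ball of radius $r$ around the selected node, without node identities. Degree feedback corresponds to $r=1$. The relevant parameter of the model turns out to be its \emph{dimension} $D$, the rank of the matrix of edge probabilities with a column of ones appended. A block model with $S$ communities has dimension at most $S$. Our main result is that, for $D\ge3$ and up to a factor $\log T$, the minimax quantile regret in units of the maximal influence is of order
\[
\begin{cases}
T & \text{if } r\le D-1,\\
T^{2/3} & \text{if } D\le r\le 2D-4,\\
\sqrt T & \text{if } r\ge 2D-2 .
\end{cases}
\]
At the one remaining radius, $r=2D-3$, we only show that it lies between $\sqrt T$ and $T^{2/3}$. Thus the suggestion of \cite{ONL} is correct for all models of bounded rank, with a radius that depends on neither $n$ nor $T$. No fixed radius works for all ranks.

The law of an unlabeled ball is a nested Poisson mixture, and even ordinary mixtures cannot be estimated at the parametric rate when their components may be close \cite{HK}. So we do not estimate the model. We prove instead that influence is the mean of a local statistic from an explicit compact family with $O(D^2)$ parameters. One further hop lets the learner check whether a member of the family is correct, by playing possibly bad nodes. With $D-2$ hops beyond that, the check can be done from the good nodes alone.

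The closest earlier work is the extended version \cite{LNO} of \cite{ONL}. It treats kernels of any rank, with feedback given by the component size censored at some level. That level grows with $T$ in the subcritical case and with $n$ in the supercritical case. The learner must know which case holds, and criticality is excluded. Local estimates of outbreak sizes on expanders \cite{ABS} likewise use neighborhoods that grow with the desired accuracy. Other work on unknown networks observes the identities of the nodes reached \cite{CV,WKVV,EEMR}. The qualitative reason for a finite radius is familiar from color refinement: universal covers of an $S$-vertex graph that agree to depth $S-1$ agree to all depths \cite{Nor}, and comparing two different graphs can require depth close to $2S$ \cite{KV}. Those statements concern exact equality, while regret bounds need estimates that remain stable under noise. Finally, our three rates are those of finite partial monitoring games \cite{BFPRS}, although we do not use that classification.

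Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:local} states the results that link local and global influence. Section~\ref{sec:alg} gives the algorithms and the regret bounds. The algorithms are analyzed in Section~\ref{sec:analysis}, and Section~\ref{sec:disc} discusses the scope of the results. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $P$ be a symmetric $n\times n$ matrix, unknown to the learner. In each round $t=1,\dots,T$:
\begin{enumerate}
\item the learner selects a node $A_t\in[n]$;
\item a fresh graph $G_t$ is drawn, containing each edge $\{i,j\}$ independently with probability $P_{ij}$;
\item the learner sees the ball of radius $r$ around $A_t$ in $G_t$, up to isomorphism of rooted graphs;
\item the learner earns, but does not see, the size of the component of $A_t$ in $G_t$.
\end{enumerate}
The \emph{influence} $c_i$ of node $i$ is the expected size of its component. Let $c^*=\max_ic_i$, and let $c^*_\alpha$ be the $\lceil(1-\alpha)n\rceil$-th smallest influence. As in \cite{ONL}, performance is measured by the $\alpha$-quantile regret
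\[
R^\alpha_T=\E\sum_{t=1}^T\bigl(c^*_\alpha-c_{A_t}\bigr).
\]
Functions, products and inequalities of vectors are taken coordinatewise. We write $\bar f$ for the average of the coordinates of $f$, and $\norm{\cdot}$ for the supremum norm and the induced operator norm.

\subsection{Models of bounded dimension}
Let $E\subseteq\real^n$ be the span of the all-ones vector $\one$ and the columns of $P$. We denote by $\GG_n(B,D)$ the set of symmetric matrices with
\[
\frac1{Bn}\le P_{ij}\le\frac Bn\quad\text{for all }i,j,\qquad\text{and}\qquad \dim E\le D .
\]
The diagonal of $P$ has no effect on the graphs. Chung--Lu models have $\dim E\le2$. Stochastic block models with $S$ communities have $\dim E\le S$, whatever the connectivity matrix and the community sizes, and so do their mixed-membership versions. Degree-corrected block models with $S$ communities, and random dot product graphs in $\real^S$, have $\dim E\le S+1$.

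The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $B$ and $D$, and also on $\alpha$ in regret bounds. The value of $C$ may change from line to line.

\subsection{The influence profile}
Let $\TT_i$ be the family tree of the branching process started from one individual of type $i$, in which an individual of type $j$ has an independent $\mathrm{Poisson}(P_{jk})$ number of children of each type $k$. We regard $\TT_i$ as an unlabeled rooted tree. Let $\lambda$ be the largest eigenvalue of $P$. Define the \emph{influence profile} $u$ as follows.
\begin{itemize}
\item If $\lambda<1$, it is the expected total progeny $(I-P)^{-1}\one$.
\item If $\lambda=1$, it is a positive eigenvector of $P$.
\item If $\lambda>1$, it is the vector $\rho$ of survival probabilities, which is positive and satisfies $\rho=\one-e^{-P\rho}$ \cite{BJR07}.
\end{itemize}

\begin{lemma}\label{lem:limit}
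The following hold as $n\to\infty$, uniformly over $P\in\GG_n(B,D)$.
\begin{enumerate}
\item[(a)] For fixed $r$, the total variation distance between the ball of radius $r$ around $i$ and the tree $\TT_i$ cut at depth $r$ tends to zero, uniformly in $i$.
\item[(b)] $\frac1n\sum_i|c_i/\bar c-u_i/\bar u|\to0$.
\end{enumerate}
\end{lemma}
We derive this lemma from known results in Appendix~\ref{app:branching}.

\section{From local observations to global influence}\label{sec:local}
The three regimes satisfy a common equation. For $\theta\in[-1,1]$, write $\theta_\pm=\max(\pm\theta,0)$ and
\[
\varphi_\theta(x)=\theta_++\int_0^xe^{-\theta_-s}\,ds .
\]
Fix a reference node $o$ and rescale the profile so that $u_o=1$. Then
\begin{equation}\label{eq:fixed}
u=\varphi_{\theta^*}(z),\qquad z=Pu ,
\end{equation}
where $\theta^*$ equals $1/((I-P)^{-1}\one)_o$, $0$ or $-\rho_o$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. The bounds on $P$ give $z_i\le B^2z_j$ for all $i,j$. Since $\varphi_\theta$ is increasing and concave with $\varphi_\theta(0)\ge0$, also $u_i\le B^2u_j$. Hence
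\begin{equation}\label{eq:bounds}
B^{-2}\le u\le B^2,\qquad B^{-3}\le z\le B^3 .
\end{equation}

We now define a family of candidates for $u$. For a parameter $w=(\theta,(w_{kl})_{0\le l\le k<D})$, put
\begin{equation}\label{eq:family}
y^{(k)}=w_{kk}\one+\sum_{l<k}w_{kl}\,P\varphi_\theta(y^{(l)}),\qquad y^w=y^{(D-1)},\qquad u^w=\varphi_\theta(y^w).
\end{equation}
Our first key result says that the family contains the profile exactly, and that a bounded parameter is enough.

\begin{proposition}[Exact locality]\label{prop:exact}
There is $W=W(B,D)$ such that, for all $n$, all $P\in\GG_n(B,D)$ and all $o$, some parameter $w^*$ in $\WW=[-1,1]\times[-W,W]^{D(D+1)/2}$ has first coordinate $\theta^*$ and satisfies $y^{w^*}=z$ and $u^{w^*}=u$.
\end{proposition}

The learner does not know $w^*$, so it needs a way of testing candidates. Let $y_{\min}=B^{-3}/2$, and let $J$ be a constant specified below. For $w,w'\in\WW$, where $w'$ has first coordinate $\theta'$, define
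\begin{gather*}
e^w=y^w-Pu^w,\qquad h^w=(I+P)\exp\bigl(J(y_{\min}\one-y^w)\bigr),\\
L^{w,w'}=P\diag\Bigl(\int_0^1\varphi'_{\theta'}\bigl(sy^w+(1-s)y^{w'}\bigr)\,ds\Bigr).
\end{gather*}
Here $e^w$ is the residual in \eqref{eq:fixed}, so $e^{w^*}=0$. The vector $h^w$ detects candidates that are not positive, and $L^{w,w'}$ linearizes \eqref{eq:fixed} between two candidates.

\begin{proposition}[Certificates]\label{prop:cert}
There are constants $\gamma\in(0,1)$, $J$ and $C$, depending only on $B$ and $D$, with the following properties. First, $h^{w^*}_o\le\gamma/4$. Second, let $j$ be a node, and let $w\in\WW$ satisfy $h_o^w\le\gamma$ and $|u^w_o-1|\le\eps$. Then $|u^w_j-u_j|\le C\eps$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $|e^w_o|$, $|e^w_j|$ and $\frac1n\sum_i|e_i^w|$ are at most $\eps$;
\item[(b)] $|((L^{w,w'})^ke^w)_i|\le\eps$ for $i\in\{o,j\}$, all $0\le k\le D-2$ and all $w'\in\WW$.
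\end{enumerate}
\end{proposition}

All these vectors can be estimated from local observations. Consider a rule that assigns a vector $f$ to each matrix $P$. We call it \emph{$k$-local} if there is a function $X$ of unlabeled rooted trees cut at depth $k$, depending on neither $P$ nor $n$, such that $\E X(\TT_i)=f_i$ and $\E|X(\TT_i)|^2\le C$ for all $P\in\GG_n(B,D)$ and all $i$.

\begin{lemma}\label{lem:stat}
For all $w,w'\in\WW$, the vector $u^w$ is $(D-1)$-local, $h^w$ is $D$-local, and $(L^{w,w'})^ke^w$ is $(D+k)$-local for $0\le k\le D-2$. These vectors are bounded by $C$ and are $C$-Lipschitz in $(w,w')$.
\end{lemma}

We call the vectors in this lemma the \emph{test vectors}. The lemma is proved in Appendix~\ref{app:branching}, and the two propositions in Appendices~\ref{app:exact} and~\ref{app:cert}.

\section{Algorithms and main results}\label{sec:alg}
Both algorithms know $B$, $D$, $\alpha$ and $T$. Following \cite{ONL}, they start by drawing a set $V_0$ of $\lceil\alpha^{-1}\log T\rceil$ independent uniform nodes. They search over a grid $\NN\subset\WW$, fine enough that rounding $(w,w')$ to the grid changes each test vector by at most $1/T$. By Lemma~\ref{lem:stat}, we can take $|\NN|=T^{O(1)}$.

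To \emph{measure node $i$ with accuracy $\eps$} means to play it $\lceil C_1\eps^{-2}\log T\rceil$ times and compute median-of-means estimates of the $i$-th coordinates of the test vectors, for all $w,w'\in\NN$. Only test vectors of radius at most $r$ are used. A grid point $w$ is \emph{admissible} if the estimate of $u^w_o$ is within $2\eps$ of $1$ and the estimate of $h^w_o$ is at most $\gamma/2$. The constants $C_1,C_2,C_3$ are fixed in Section~\ref{sec:analysis}. If an observed ball is not a tree, or if a search fails, the algorithms continue arbitrarily.

\begin{algorithm}[ht]
\caption{\textsc{Fit-then-commit}, for radius $r\ge D$}\label{alg:commit}
\textbf{Initialization:} Set $\eps=T^{-1/3}\log T$ and pick any $o\in V_0$.
\begin{enumerate}
\item Measure each node of $V_0$ with accuracy $\eps$.
\item For $l=0,\dots,\lceil\log_2(1/\eps)\rceil$, draw a set $U_l$ of $\lceil C_22^l\log T\rceil$ independent uniform nodes, and measure each with accuracy $\eps_l=2^{l/2}\eps$.
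\item Find an admissible $w$ for which the estimates of $e^w$ are, in absolute value, at most $2\eps$ on $V_0$ and at most $2\eps_l$ on each $U_l$.
\item In all remaining rounds, play the node $j\in V_0$ with the largest estimate of $u^w_j$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Fit-and-eliminate}, for radius $r\ge 2D-2$}\label{alg:elim}
\textbf{Initialization:} All nodes of $V_0$ are active.\\
\textbf{For} $m=0,1,\dots$, with $\eps=2^{-m}\gamma/8$, \textbf{repeat}
\begin{enumerate}
\item Measure each active node with accuracy $\eps$, and let $o$ be any active node.
\item For each active $j$, find an admissible $w$ for which the estimates of $((L^{w,w'})^ke^w)_i$ are at most $2\eps$ in absolute value, for $i\in\{o,j\}$, all $k\le D-2$ and all $w'\in\NN$. The \emph{score} of $j$ is the estimate of $u^w_j$.
\item Deactivate the nodes whose score is more than $2C_3\eps$ below the largest score.
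\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $B\ge1$, $D\ge2$ and $\alpha\in(0,1)$. For all $T\ge2$, all $n\ge n_0(B,D,\alpha,T)$ and all $P\in\GG_n(B,D)$:
\begin{enumerate}
\item[(a)] if $r\ge D$, Algorithm~\ref{alg:commit} has $R^\alpha_T\le C\,c^*\,T^{2/3}\log T$;
\item[(b)] if $r\ge2D-2$, Algorithm~\ref{alg:elim} has $R^\alpha_T\le C\,c^*\sqrt T\log T$.
\end{enumerate}
\end{theorem}

The theorem places no condition on $\lambda$, which may equal $1$ or approach $1$ at any speed. It is complemented by the following lower bounds.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $B\ge4$, $D\ge3$, $\alpha\in(0,1/8)$ and $r\ge1$. There is $c_0>0$ such that, for all large $T$, all $n\ge n_0(B,D,\alpha,r,T)$ and every learner, some stochastic block model in $\GG_n(B,D)$ has
\begin{enumerate}
\item[(a)] $R^\alpha_T\ge c_0\,c^*\,T$, if $r\le D-1$;
\item[(b)] $R^\alpha_T\ge c_0\,c^*\,T^{2/3}$, if $r\le 2D-4$;
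\item[(c)] $R^\alpha_T\ge c_0\,c^*\sqrt T$, for any $r$.
\end{enumerate}
This holds even if the learner is told the partition of $[n]$ into communities.
\end{theorem}

\section{Analysis}\label{sec:analysis}
This section deduces Theorem~\ref{thm:upper} from the results of Section~\ref{sec:local}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The sampling schemes are standard ones: phased elimination \cite{LS}, and the multi-scale sampling known as Levin's work investment strategy \cite{Gol}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each round adds at most $1$ to $R^\alpha_T/c^*$. We may therefore assume that $T$ is large, and ignore events of probability $O(1/T)$. By Lemma~\ref{lem:limit}(a), for large $n$ we may replace the observed balls by independent branching process trees.

With probability at least $1-1/T$, the set $V_0$ contains a node with $c_i\ge c^*_\alpha$. By Lemma~\ref{lem:limit}(b) and Markov's inequality, for large $n$ all nodes of $V_0$ satisfy $|c_i/\bar c-u_i/\bar u|\le1/T$ with probability at least $1-1/T$. On these events, every $j\in V_0$ satisfies
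\[
\frac{c^*_\alpha-c_j}{c^*}\le\Delta_j+\frac2T,\qquad\text{where }\ \Delta_j=\frac{\max_{i\in V_0}u_i-u_j}{\bar u}.
\]
The gaps $\Delta_j$ do not depend on the scaling of $u$. When $u_o=1$, we have $\bar u\ge B^{-2}$ by \eqref{eq:bounds}.

For a variable of bounded variance, the median-of-means estimate from $O(\eps^{-2}\log(1/\delta))$ samples has error at most $\eps$ with probability $1-\delta$ \cite{LM}. The algorithms compute $T^{O(1)}$ estimates, and each measurement uses fresh samples. So for large enough $C_1$ we may assume that all estimates have their nominal accuracy.

Every search is made with $1/T\le\eps\le\gamma/8$. Since $u^{w^*}_o=1$, $h^{w^*}_o\le\gamma/4$ and $e^{w^*}=0$, the rounding of $w^*$ to the grid passes all tests, and no search fails. Conversely, an admissible $w$ has $|u^w_o-1|\le3\eps$ and $h^w_o\le\gamma$.

\emph{Part (a).} Fix $w\in\NN$ and $l$. If more than $2^{-l}n$ nodes have $|e^w_i|>3\eps_l$, then $U_l$ misses all of them with probability at most $T^{-C_2}$. For large enough $C_2$, a union bound lets us assume that this happens for no $w$ and $l$. Now let $w$ be the parameter found in step~3. It has $|e^w|\le3\eps_l$ on $U_l$, so at most $2^{-l}n$ nodes violate this bound. With $l_{\max}=\lceil\log_2(1/\eps)\rceil$, we get
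\[
\frac1n\sum_i|e^w_i|\le3\eps+\sum_{l<l_{\max}}2^{-l}\cdot3\eps_{l+1}+2^{-l_{\max}}\norm{e^w}=O(\eps).
\]
Also $|e^w|\le3\eps$ on $V_0$. Proposition~\ref{prop:cert}(a) gives $|u^w_j-u_j|=O(\eps)$ on $V_0$, so the node played in step~4 has gap $O(\eps)$. Steps~1 and~2 last $O(\eps^{-2}\log^3T)$ rounds. Hence
\[
R^\alpha_T/c^*\le C\bigl(\eps^{-2}\log^3T+\eps T\bigr)\le CT^{2/3}\log T.
\]

\emph{Part (b).} A parameter found in step~2 satisfies condition (b) of Proposition~\ref{prop:cert} with $4\eps$ in place of $\eps$. So the score of $j$ is within $C_3\eps$ of $u_j/u_o$ for a suitable $C_3$. Therefore the maximizer of $u$ in $V_0$ stays active, and every node that survives the phase has gap $O(\eps)$. All gaps are bounded, so in every phase, including the first, the nodes played have gap $O(\eps)$.

A phase lasts $O(|V_0|\eps^{-2}\log T)$ rounds. Splitting the phases according to whether $\eps$ exceeds $\eps_*=T^{-1/2}\log T$ gives
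\[
R^\alpha_T/c^*\le C\Bigl(\frac{|V_0|\log T}{\eps_*}+\eps_*T\Bigr)\le C\sqrt T\log T.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Stochastic block models.}
For every block model with $S\ge2$ communities and a positive connectivity matrix, radius $S$ gives sublinear regret and radius $2S-2$ gives regret $\widetilde O(\sqrt T)$. The structural assumptions of \cite{ONL} are not needed, and communities may be arbitrarily small or arbitrarily similar. The example for Theorem~\ref{thm:lower}(a) has $2D+2$ communities. So for $S\ge8$, the smallest radius that suffices for $S$ communities lies between $\lfloor S/2\rfloor-1$ and $S$.

\paragraph{Dependence on graph parameters.}
The regret bounds involve $n$ only through the scale $c^*$ of the rewards, and they do not deteriorate near $\lambda=1$. The expected size of an observation is at most $\sum_{k\le r}B^k$. On the other hand, the constants grow very quickly with $D$, and the grid has about $T^{D(D+1)/2+1}$ points. We make no claim that the algorithms are practical.

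\paragraph{Tightness of the bounds.}
The threshold $r=D$ for sublinear regret is exact, and the exponent of $T$ is determined at every radius except $2D-3$. The first radius that allows regret $\widetilde O(\sqrt T)$ is thus $2D-3$ or $2D-2$. We do not know which. The condition $D\ge3$ in Theorem~\ref{thm:lower} excludes Chung--Lu models, where degrees already suffice \cite{ONL}.

\paragraph{Assumptions.}
The lower bound $P_{ij}\ge1/(Bn)$ provides the contraction used in the proofs. Some irreducibility is needed, because a ball of bounded radius does not reveal the size of an isolated supercritical community. Our lower bounds use the fact that observed balls carry no identities, and they do not apply to learners that can follow up on a named neighbor. Finally, as in \cite{ONL}, we give no explicit value for $n_0$.

\appendix

\section{Multi-type branching processes}\label{app:branching}
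We use the following form of Doeblin's condition twice. For any positive vector $v$, the stochastic matrix $Q_{ij}=P_{ij}v_j/(Pv)_i$ satisfies
\begin{equation}\label{eq:doeblin}
Q_{ij}\ge B^{-2}\pi_j,\qquad\text{where }\ \pi_j=v_j\Big/\sum_kv_k .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Part (a) is the usual coupling of breadth-first search with a branching process. As long as at most $m$ nodes have been found, the Poisson approximation fails or a type is repeated with probability $O(m^2/n)$. The size of the cut tree is dominated by that of a $\mathrm{Poisson}(B)$ tree of depth $r$, so we can let $m\to\infty$ slowly.

For (b), it suffices to show that every sequence of models has a subsequence along which the claim holds. So assume that $\lambda$ converges to a limit $\lambda_\infty$. The component of $i$ is covered by $i$ and the components of its neighbors in the graph with $i$ deleted. Together with (a), this gives, for every fixed $m$,
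\begin{equation}\label{eq:sandwich}
\sum_{k\le m}P^k\one-o(1)\le c\le\one+Pc .
\end{equation}
Let $v$ be the positive eigenvector of $P$ with $\bar v=1$. Its coordinates are within a factor $B^2$ of each other, so $B^{-2}\lambda^k\le P^k\one\le B^2\lambda^k$.

\emph{Case $\lambda_\infty<1$.} Here \eqref{eq:sandwich} gives $\norm{c-(I-P)^{-1}\one}\to0$.

\emph{Case $\lambda_\infty=1$.} Now $\bar c\to\infty$. The average of $(I-P)^{-1}\one$ also diverges along the terms with $\lambda<1$, and $\rho\le P\rho$ when $\lambda>1$. So both $f=c/\bar c$ and $f=u/\bar u$ satisfy $f\le Pf+o(1)$, and in particular they are bounded. By symmetry of $P$,
\[
\frac1n\sum_iv_i(Pf-f)_i=\frac{\lambda-1}n\sum_iv_if_i=o(1).
\]
Hence $Pf-f$ tends to zero in mean absolute value, and so in mean square. By \eqref{eq:doeblin}, all other eigenvalues of $P$ have modulus at most $(1-B^{-2})\lambda$. Thus the component of $f$ orthogonal to $v$ tends to zero in mean square. As $\bar f=\bar v$, so does $f-v$.

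\emph{Case $\lambda_\infty>1$.} Along a subsequence, $nP$ converges in the cut metric to a kernel $\kappa$ with values in $[1/B,B]$ and operator norm $\lambda_\infty$ \cite{Lov}. This kernel is irreducible, and its branching process, started from a uniform type, survives with probability $\zeta>0$. Let $\zeta_k\downarrow\zeta$ be the probability that it has at least $k$ individuals. Bollob\'as, Janson and Riordan \cite{BJR10} prove the following under such convergence:
\begin{itemize}
\item the largest component has $\zeta n+o_p(n)$ nodes, and the second largest has $o_p(n)$;
\item the expected fraction of nodes in components of size at least $k$ tends to $\zeta_k$;
\item the survival probabilities converge, that is, $\bar\rho\to\zeta$.
\end{itemize}
Let $q_i$ be the probability that $i$ lies in the largest component. Then $c_i/n=\zeta q_i+o(1)$ uniformly in $i$, and $\bar q\to\zeta$. Up to $o(1)$, both $q_i$ and $\rho_i$ are at most the probability that the component of $i$ has at least $k$ nodes. So $\frac1n\sum_i|q_i-\rho_i|\le2(\zeta_k-\zeta)+o(1)$ for every $k$, and the claim follows.
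\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
We allow complex statistics and take real parts at the end. Call $f$ \emph{$k$-additive} if $f=a\one+Pg$, where $a$ is a bounded constant and $g$ is $(k-1)$-local. For $k=0$ we require $g=0$. Bounded linear combinations preserve both locality and additivity.

Let $X$ be the statistic for $g$. Put $Y=e^a\prod(1+X(\tau))$, where the product is over the subtrees $\tau$ rooted at the children of the root. These subtrees form a Poisson process, so
\[
\E Y(\TT_i)=e^{f_i},\qquad\E|Y(\TT_i)|^2=|e^{a}|^2\exp\Bigl(\sum_jP_{ij}\bigl(\E|1+X(\TT_j)|^2-1\bigr)\Bigr)\le C .
\]
Thus $e^f$ is $k$-local. If $f$ and $f'$ are both $k$-additive, Cauchy's formula gives
\[
f'e^f=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm{i}s}\exp\bigl(f+e^{\mathrm{i}s}f'\bigr)\,ds .
\]
Integrating the corresponding statistics shows that $f'e^f$ is $k$-local. In particular, $f$ itself and $\varphi_\theta(f)=\theta_+\one+\int_0^1fe^{-s\theta_-f}ds$ are $k$-local.

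By induction, $y^{(k)}$ is $k$-additive. So $u^w$ is $(D-1)$-local, $h^w$ is $D$-local, and $e^w$ is $D$-additive. Since $\varphi'_\theta(x)=e^{-\theta_-x}$, the operator $L^{w,w'}$ maps $k$-additive vectors to $(k+1)$-additive vectors for $k\ge D$. These constructions are nested at most $2D$ times, so all bounds depend only on $B$ and $D$. The last assertion holds because $\norm P\le B$, and because $\varphi_\theta(x)$ and $\varphi'_\theta(x)$ are Lipschitz in $(\theta,x)$ on bounded sets.
\end{proof}

\section{The proof of Proposition~\ref{prop:exact}}\label{app:exact}
Iterating \eqref{eq:fixed} gives better and better approximations of $z$, but in general never reaches it. We instead restart each step from the best approximation in the span of all earlier ones, as in Krylov methods and Anderson acceleration \cite{And}. The point is that each new direction then makes a definite angle with that span, however short it is, and this keeps the coefficients bounded.

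Write $\varphi=\varphi_{\theta^*}$ and $\eta=B^{-2}$. In this appendix, distances refer to the norm $\norm f_z=\max_i|f_i|/z_i$.

\begin{lemma}[Contraction]\label{lem:contract}
If $\norm{y-z}_z=\delta\le1-\eta$, then $\norm{\beta P\varphi(y)-z}_z\le(1-\eta^2)\delta$ for some $\beta\in(0,B^2]$.
\end{lemma}
\begin{proof}
We have $(1-\delta)z\le y\le(1+\delta)z$. Since $\varphi$ is increasing and concave with $\varphi(0)\ge0$, the vector $g=\varphi(y)/u$ takes values in $[1-\delta,1+\delta]$. Apply \eqref{eq:doeblin} with $v=u$, and put $m=\sum_j\pi_jg_j\ge\eta$. Then
\[
\frac{(P\varphi(y))_i}{z_i}=(Qg)_i=\eta m+(1-\eta)(1+\delta t_i)\qquad\text{with }|t_i|\le1 .
\]
Take $1/\beta=\eta m+1-\eta$, which is at least $\eta$. The error is then at most $\delta(1-\eta)/(1-\eta+\eta^2)\le(1-\eta^2)\delta$.
\end{proof}

Let $E_0=\spn\{\one\}$. Given $E_k$, let $y^{(k)}$ be a point of $E_k$ nearest to $z$, and let $\delta_k$ be its distance from $z$. The constant vector $(\min_iz_i)\one$ shows that $\delta_k\le1-\eta$. If $\delta_k>0$, take $\beta_k$ from Lemma~\ref{lem:contract} and set
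\[
v_{k+1}=\beta_kP\varphi(y^{(k)})-y^{(k)},\qquad E_{k+1}=E_k+\spn\{v_{k+1}\}.
\]
The point $y^{(k)}+v_{k+1}$ is within $(1-\eta^2)\delta_k$ of $z$, whereas every point of $E_k$ is at least $\delta_k$ away from $z$. Therefore
\begin{equation}\label{eq:angle}
\norm{v_{k+1}}_z\le2\delta_k,\qquad\dist(v_{k+1},E_k)\ge\eta^2\delta_k .
\end{equation}
Each step thus raises the dimension. All the spaces $E_k$ lie in $E$, which contains $z$. So the process stops with $y^{(k_0)}=z$ for some $k_0\le D-1$.

It remains to bound the coefficients. Fix $k\le k_0$, write $y^{(k)}=a_0\one+\sum_{l=1}^ka_lv_l$, and let $s_l$ be the partial sum up to index $l$. We show by downward induction that $\norm{s_l-z}_z\le M_l\delta_l$, with $M_l$ bounded in terms of $B$ and $D$. This holds for $l=k$ with $M_k=1$. Suppose that it holds for some $l\ge1$. Then \eqref{eq:angle} and $\delta_l\le\delta_{l-1}$ give
\[
|a_l|\,\eta^2\delta_{l-1}\le\dist(s_l,E_{l-1})\le(M_l+1)\delta_{l-1}.
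\]
Hence $|a_l|\le(M_l+1)/\eta^2$, and we may take $M_{l-1}=M_l+2(M_l+1)/\eta^2$. The case $l=0$ and \eqref{eq:bounds} bound $a_0$ as well.

Substituting the definition of the $v_l$, and using induction on $k$, we obtain each $y^{(k)}$ in the form \eqref{eq:family} with bounded coefficients. For $k>k_0$ we repeat the expression for $y^{(k_0)}$. Then $y^{w^*}=z$, and $u^{w^*}=u$ by \eqref{eq:fixed}. \qed

\section{The proof of Proposition~\ref{prop:cert}}\label{app:cert}
Write $y=y^w$, $e=e^w$ and $f=y-z$. These vectors lie in $E$ and are bounded by $C$. We require $\gamma\le1/(2B)$, and the constants below do not depend on $\gamma$ or $J$. The condition $h^w_o\le\gamma$ implies that $y_o\ge y_{\min}$, and that at most $B\gamma n$ nodes have $y_i<y_{\min}$.

\paragraph{Step 1: a linear equation for the error.}
We have
\begin{equation}\label{eq:split}
u^w-u=(\theta-\theta^*)g+af,\qquad a=\int_0^1\varphi'_{\theta^*}(z+sf)\,ds,\qquad g=\frac{\varphi_\theta(y)-\varphi_{\theta^*}(y)}{\theta-\theta^*},
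\end{equation}
where we set $g=\one$ if $\theta=\theta^*$. Clearly $1/C\le a\le C$. By concavity, $a_i\le u_i/z_i$ whenever $y_i\ge0$.

The derivative of $\varphi_\theta(x)$ in $\theta$ equals $1$ for $\theta>0$, and $\int_0^xse^{\theta s}ds\ge0$ for $\theta<0$. So $0\le g\le C$, and $g_i\ge1/C$ whenever $y_i\ge y_{\min}$. Moreover, $a_i$ and $g_i$ are $C$-Lipschitz functions of $(y_i,z_i)$.

Coordinate $o$ of \eqref{eq:split} reads
\begin{equation}\label{eq:theta}
\theta-\theta^*=(u_o^w-1-a_of_o)/g_o .
\end{equation}
Let $L=P\diag(a)=L^{w,w^*}$ and $v=(a_o/g_o)Pg$. Then $v\in E$ and $1/C\le v\le C$. Inserting \eqref{eq:split} and \eqref{eq:theta} into the identity $f=e+P(u^w-u)$ gives
\begin{equation}\label{eq:linear}
Mf=e+O(\eps),\qquad\text{where }\ Mx=x-Lx+x_ov .
\end{equation}

\paragraph{Step 2: $\norm{M^{-1}}\le C$.}
Define $\widetilde L$ and $\widetilde M$ like $L$ and $M$, with the same $v$ but with $\min(a,u/z)$ in place of $a$. Then $\widetilde Lz\le z$, all entries of $\widetilde L$ lie in $[1/(Cn),C/n]$, and $\|M-\widetilde M\|\le C\gamma$.

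Suppose that $\|\widetilde Mx\|\le1$. If $x_o>1/\min_iv_i$, then $x<\widetilde Lx$ in every coordinate. This is impossible at a coordinate that maximizes $x_i/z_i$, since that maximum is positive and $\widetilde Lz\le z$. The same argument applies to $-x$. So $|x_o|\le C$, and consequently $\|x-\widetilde Lx\|\le C$.

Let $m=\max_i|x_i|/z_i$. After a change of sign, we may assume that $x_i=mz_i$ for some $i$. The vector $b=mz-x$ is nonnegative, vanishes at $i$, and satisfies $\widetilde Lb\le b+C$. So $(\widetilde Lb)_i\le C$. The entries of $\widetilde L$ are comparable, so also $(\widetilde Lb)_o\le C$. It follows that
\[
m(\widetilde Lz)_o=(\widetilde Lb)_o+(\widetilde Lx)_o\le C,
\]
and hence $m\le C$. This proves $\|\widetilde M^{-1}\|\le C$.

Now fix $\gamma$ so small that $\|M-\widetilde M\|\,\|\widetilde M^{-1}\|\le1/2$, which gives $\norm{M^{-1}}\le C$. Then fix $J$ with $(1+B)e^{-Jy_{\min}}\le\gamma/4$. Since $z\ge2y_{\min}$, we get $h_o^{w^*}\le\gamma/4$.

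\paragraph{Step 3: condition (a).}
By \eqref{eq:linear}, $M(f-e)=Le-e_ov+O(\eps)$. This is $O(\eps)$, because the entries of $L$ are $O(1/n)$. So $f_o$ and $f_j$ are $O(\eps)$, and the claim follows from \eqref{eq:theta} and \eqref{eq:split}.

\paragraph{Step 4: condition (b).}
This step is a quantitative form of the observability argument for linear systems \cite{Kal}. Let $\omega\le2$ be the norm of the functional $x\mapsto x_j-x_o$ on $E$. If $\omega=0$, then $u_j^w=u^w_o$ and $u_j=u_o$, and we are done. Otherwise choose $x^*\in E$ with $\norm{x^*}=1$ and $x^*_j-x^*_o=\omega$, and define
\[
\Pi x=x_o\one+\frac{x_j-x_o}{\omega}\,(x^*-x^*_o\one).
\]
This is a projection of rank two on $E$. It has norm at most $3$ and preserves coordinates $o$ and $j$. With $\eps'=\eps/\omega$, condition (b) for $w'=w^*$ gives
\begin{equation}\label{eq:outputs}
\Pi L^ke=O(\eps')\qquad\text{for }0\le k\le D-2 .
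\end{equation}

We first extend \eqref{eq:outputs} to $k=D-1$. Let $N$ be the restriction of $(I-\Pi)L$ to $\ker\Pi$, a space of dimension at most $D-2$. Put $b_k=(I-\Pi)L^ke$. For $k\le D-2$, \eqref{eq:outputs} gives $b_{k+1}=Nb_k+O(\eps')$ and $\Pi L^{k+1}e=\Pi Lb_k+O(\eps')$. Therefore
\[
\Pi L^{k+1}e=\Pi LN^kb_0+O(\eps')\qquad\text{for }0\le k\le D-2 .
\]
In particular, $\Pi LN^kb_0=O(\eps')$ for $k\le D-3$. By the Cayley--Hamilton theorem, $N^{D-2}$ is a combination of lower powers of $N$ with bounded coefficients. (If $D=2$, then $b_0=0$.) So the same bound holds for $k=D-2$, and $\Pi L^{D-1}e=O(\eps')$.

The operator $M$ differs from $I-L$ only by a term that involves coordinate $o$. By induction, $M^ke=(I-L)^ke+O(\eps')$ and $\Pi M^ke=O(\eps')$ for $k\le D-1$. Next, $M$ maps $E$ to itself, and its eigenvalues have modulus in $[1/C,C]$ by Step~2. By Cayley--Hamilton again, $M^{-1}$ acts on $E$ as a polynomial in $M$ of degree at most $D-1$ with bounded coefficients. Hence \eqref{eq:linear} gives $\Pi f=O(\eps')$, which implies
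\[
f_o=O(\eps/\omega),\qquad f_j-f_o=O(\eps),\qquad\theta-\theta^*=O(\eps/\omega).
\]
Finally, $y$ and $z$ are bounded elements of $E$, so $a_j-a_o$ and $g_j-g_o$ are $O(\omega)$. Subtracting coordinate $o$ of \eqref{eq:split} from coordinate $j$, we obtain
\[
u^w_j-u_j=(u^w_o-1)+(\theta-\theta^*)(g_j-g_o)+a_j(f_j-f_o)+(a_j-a_o)f_o=O(\eps).
\]
This completes the proof. \qed

\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}
Each part uses two block models with the same partition into communities, which we call types. A model is given by the limiting proportions $\nu$ of the types and a symmetric kernel $\kappa$ with values in $[1/4,3/4]$. Edge probabilities are $\kappa/n$. Write $\KK f=\int\kappa(\cdot,x')f(x')\,d\nu(x')$.

These models are subcritical. By the first case in the proof of Lemma~\ref{lem:limit}(b), the influences converge to $u=(I-\KK)^{-1}\one\in[1,4]$. The best type will always be unique and have proportion at least $1/8$, so $c^*_\alpha=c^*$ for large $n$. As $T$ is fixed while $n\to\infty$, it suffices to bound the regret in the limiting game, whose observations are branching process trees.

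Let $p_\tau$ be the probability that the tree cut at depth $k$ equals $\tau$, as a function of the type of the root. For $k=0$ it equals $1$. If the root of $\tau$ has $n_{\tau'}$ children with subtree $\tau'$, then
\begin{equation}\label{eq:tree}
p_\tau=e^{-\KK\one}\prod_{\tau'}\frac{(\KK p_{\tau'})^{n_{\tau'}}}{n_{\tau'}!},
\end{equation}
where the $p_{\tau'}$ refer to depth $k-1$. Below, $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\real^d$.

\subsection*{Part (a)}
Let $d=D-1\ge2$, and let $a\in[1/2,1]$ be chosen below. The types are points of $\real^d$. Each of the six points $\pm\mathbf e_1$ and $\pm a\mathbf e_1\pm\mathbf e_2$ has mass $1/8$. The remaining mass is spread evenly over $\pm\mathbf e_2,\dots,\pm\mathbf e_d$. With the convention $x_0=1$, and with $\eta=1/30$ and $|\xi|\le\eta$, put
\[
\kappa(x,x')=\frac12+\eta\sum_{k=0}^{d-1}(x_kx'_{k+1}+x_{k+1}x'_k)+\xi x_dx'_d .
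\]
This model has dimension at most $D$, and $|\kappa-1/2|\le7\eta<1/4$.

The measure $\nu$ is invariant under a change of sign of any one coordinate. So if $k\le d$ and $f$ depends only on $x_1,\dots,x_{k-1}$, then $\KK f$ depends only on $x_1,\dots,x_k$, and not on $\xi$. By \eqref{eq:tree} and induction, the law of the tree cut at depth $d=D-1$ does not depend on $\xi$, whatever the type of the root.

Write $u=u_0+\sum_{k=1}^du_kx_k$, where $u_0=\int u\,d\nu>0$. Let $s_k=\int x_k^2\,d\nu\in(0,1]$. Comparing coefficients in $u=\one+\KK u$ gives $u_k=t_ku_{k-1}$, where
\[
t_d=\frac{\eta s_{d-1}}{1-\xi s_d},\qquad t_k=\frac{\eta s_{k-1}}{1-\eta s_{k+1}t_{k+1}}\quad(1\le k<d).
\]
All the $t_k$ lie in $(0,2\eta)$, increase strictly with $\xi$, and are continuous in $a$. Choose $a$ such that $a+t_2=1$ when $\xi=0$. Then the unique best type is $\mathbf e_1$ for $\xi=-\eta$, and $a\mathbf e_1+\mathbf e_2$ for $\xi=\eta$.

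The learner's actions have the same law in these two models. In one of them it therefore plays the best type at most $T/2$ times in expectation. The gaps do not depend on $T$, which proves (a).

\subsection*{A divergence bound, and part (c)}
\begin{lemma}\label{lem:kl}
Fix $\nu$, $r$ and the type of the root. Consider two kernels that are affine in a small parameter $\sigma\ge0$ and take values in $[1/4,3/4]$. Let $p^\pm_\tau(\sigma)$ be the laws of their trees cut at depth $r$. If these laws agree at $\sigma=0$, their Kullback--Leibler divergence is $O(\sigma^2)$. If their first derivatives at $\sigma=0$ also agree, it is $O(\sigma^4)$. The constants may depend on $r$ and on the kernels.
\end{lemma}
\begin{proof}
Summing over the types of the vertices of $\tau$ expresses $p_\tau^\pm$ as a positive combination of products of at most $2|\tau|$ factors. Each factor is a value of $\kappa$ or of $e^{-\KK\one}$, so its logarithm has bounded first and second derivatives. Hence, for $m=1,2$,
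\[
p^\pm_\tau(\sigma)\ge e^{-C\sigma|\tau|}p_\tau(0),\qquad|\partial_\sigma^mp^\pm_\tau(\sigma)|\le(C|\tau|)^me^{C\sigma|\tau|}p_\tau(0).
\]
Take $m=1$ in the first case and $m=2$ in the second. By Taylor's theorem, the $\chi^2$ divergence, which bounds the Kullback--Leibler divergence, is at most $C\sigma^{2m}\sum_\tau p_\tau(0)|\tau|^{2m}e^{3C\sigma|\tau|}$. The sum is bounded, because the size of a Poisson tree of finite depth has all exponential moments.
\end{proof}

We also use two standard facts \cite[Lemma 15.1 and Theorem 14.2]{LS}. The divergence $\mathrm{KL}$ between the laws $\mathbb P_+$ and $\mathbb P_-$ of the whole interaction is the sum over types of the one-round divergence times the expected number of plays under $\mathbb P_+$. And every event $F$ satisfies $\mathbb P_+(F)+\mathbb P_-(F^c)\ge\frac12e^{-\mathrm{KL}}$.

Suppose that the two models have different best types, and that all other types have gap at least $\Delta$. Let $F$ be the event that the best type of model $+$ is played at most $T/2$ times. We find that in one of the models the regret is at least
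\begin{equation}\label{eq:twopoint}
\tfrac18\,\Delta\,T\,e^{-\mathrm{KL}} .
\end{equation}

For (c), take two types $s=\pm1$ of equal mass, and $\kappa^\pm=1/2\pm\sigma(s+s')$ with $\sigma=T^{-1/2}$. The best types differ, the gap is at least $2\sigma$, and $\mathrm{KL}=O(T\sigma^2)=O(1)$. So \eqref{eq:twopoint} proves (c).

\subsection*{Part (b)}
For $D=3$ the claim follows from (a), so let $d=D-2\ge2$. We construct two models that can be told apart efficiently only by playing types of low influence.

\paragraph{Step 1: matching moments.}
Choose distinct $\lambda_1,\dots,\lambda_d\in(0,1/(20d))$, and put $m_k=(1-\lambda_k)/\prod_{l\ne k}(\lambda_k-\lambda_l)\neq0$. A divided difference at $d$ points vanishes on polynomials of degree at most $d-2$. Hence $\sum_km_k/(1-\lambda_k)=0$, and $\sum_km_k\lambda_k^j=0$ for $0\le j\le d-3$.

Consider the map that sends $(m,\lambda)\in\real^{2d}$ to the sums $\sum_km_kg(\lambda_k)$, where $g(t)$ runs through $1,t,\dots,t^{2d-2}$ and $1/(1-t)$. A nonzero combination of these functions is a nonzero polynomial of degree at most $2d-1$ divided by $1-t$, so it cannot have $d$ double zeros. The Jacobian of the map is therefore invertible.

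By the inverse function theorem, for a small fixed $\delta>0$ there are nearby points $(m^\pm,\lambda^\pm)$ with the same polynomial sums as $(m,\lambda)$, and with $\sum_km_k^\pm/(1-\lambda_k^\pm)=\pm\delta$. Next, solving a Vandermonde system gives numbers $\ell_k^\pm$ close to $1$ with $\sum_k(\ell^\pm_k)^2(\lambda_k^\pm)^j=\sum_k\lambda_k^j$ for $1\le j\le d$.

In model $\pm$, let $\ell=\ell^\pm$, $\Lambda=\diag(\lambda^\pm)$ and $q_k=m^\pm_k/\ell^\pm_k$. We have arranged that:
\begin{enumerate}
\item[(i)] $\ell^\top\Lambda^jq$ is the same in both models for $0\le j\le2d-2$, and is zero for $0\le j\le d-3$;
\item[(ii)] $\ell^\top\Lambda^j\ell$ is the same in both models for $1\le j\le d$;
\item[(iii)] $\ell^\top(I-\Lambda)^{-1}q=\pm\delta$.
\end{enumerate}

\paragraph{Step 2: the models.}
Each type carries a sign $s$ and a vector $x\in\real^d$. There are two \emph{high} types, of mass $1/4$ each, with $s=1$. The first has $x=\ell$ and the second has $x=-\ell$. There are $2d$ \emph{low} types, of mass $1/(4d)$ each, with $s=-1$ and $x=\pm\sqrt{2d}\,\mathbf e_k$. Put
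\[
\kappa=\frac12+\frac{s+s'}{20}+x^\top\Lambda x'+\sigma\bigl(s\,q^\top x'+s'\,q^\top x\bigr).
\]
The dimension is at most $d+2=D$, and $\kappa\in[1/4,3/4]$ for small $\sigma$. Note that $\KK\one=1/2+s/20$ for every $\sigma$. At $\sigma=0$, the operator $\KK$ maps functions of $s$ to functions of $s$, in the same way in both models. So at $\sigma=0$, each $p_\tau$ is a function of $s$ that is common to the two models.

Let a dot denote the derivative at $\sigma=0$. Suppose that a function $p$ depends only on $s$ at $\sigma=0$, and that $\dot p=x^\top f(s)$. The integral of $xx^\top$ equals $I$ over the low types and $\ell\ell^\top/2$ over the high types, while $x$ integrates to zero over each of the two classes. So the derivative of $\KK p$ at $\sigma=0$ is
\begin{equation}\label{eq:deriv}
x^\top\Bigl(\Lambda f(-1)+\tfrac12\Lambda\ell\,\ell^\top f(1)+q\int sp\,d\nu\Bigr).
\end{equation}

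\paragraph{Step 3: high types reveal nothing to first order.}
We claim that for trees cut at depth $k$, with $1\le k\le2d$, we have $\dot p_\tau=x^\top f_\tau(s)$, where
\begin{equation}\label{eq:form}
f_\tau(s)=\sum_{j=0}^{k-2}a_j\Lambda^jq+\sum_{j=1}^{k-d}b_j\Lambda^j\ell .
\end{equation}
Here the scalars $a_j,b_j$ depend on $\tau$ and $s$, but not on the model.

For $k=1$ the derivative is zero, so the claim holds. Assume it for some $k<2d$. By (i) and (ii), the number $\ell^\top f_\tau(1)$ is the same in both models, and it vanishes if $k<d$. So the bracket in \eqref{eq:deriv} has the form \eqref{eq:form} with $k+1$ in place of $k$. Differentiating \eqref{eq:tree} combines such brackets, with coefficients that are functions of $s$ common to both models. This proves the claim.

At a high type we have $\dot p_\tau=\pm\ell^\top f_\tau(1)$, which is the same in both models by (i) and (ii). For $r\le2d=2D-4$, Lemma~\ref{lem:kl} now shows that a play of a high type contributes $O(\sigma^4)$ to the divergence. A play of a low type contributes $O(\sigma^2)$.

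\paragraph{Step 4: the best types differ.}
At $\sigma=0$, the function $u$ depends only on $s$, and its high value exceeds its low value by $\frac1{10}\int u\,d\nu\ge\frac1{10}$. In particular $\beta=\int su\,d\nu>0$. Also, $\KK$ preserves linear functions of $x$ at $\sigma=0$. Differentiating $u=\one+\KK u$ therefore gives $\dot u=x^\top f$, where $f=\Lambda f+\frac12\Lambda\ell\,\ell^\top f+\beta q$. Hence
\[
\ell^\top f=\frac{\beta\,\ell^\top(I-\Lambda)^{-1}q}{1-\frac12\ell^\top(I-\Lambda)^{-1}\Lambda\ell}\,.
\]
The denominator is positive by the choice of the $\lambda_k$. By (iii), for small $\sigma>0$ the first high type is the best in model $+$, and the second is the best in model $-$. The other high type has gap $\Omega(\sigma)$, and the low types have gap $\Omega(1)$.

\paragraph{Step 5: conclusion.}
Take $\sigma=T^{-1/3}$. If the expected number of plays of low types in model $+$ is at least $T^{2/3}$, the regret in that model is $\Omega(T^{2/3})$. Otherwise $\mathrm{KL}=O(T^{2/3}\sigma^2+T\sigma^4)=O(1)$, and \eqref{eq:twopoint} gives regret $\Omega(\sigma T)=\Omega(T^{2/3})$ in one of the two models. \qed

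\end{document}
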